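# A Short Proof that Linear Transformers Learn Linear Systems In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with one linear self-attention layer can be pre-trained to solve linear systems from a prompt of solved examples. Cole, Lu, Xu and Zhang bounded its prediction risk by $m^{-1}+n^{-2}+d^2N^{-1/2}$ for $m\le n$. Here $d$ is the size of the system, $N$ is the number of training tasks, and $n,m$ are the prompt lengths in training and at inference. We give a short, self-contained proof of this theorem and of its extension to $m>n$. The loss is a quartic polynomial in the weights, so the largest deviation of the empirical risk from its mean is comparable to an integral over the weights. Fubini's theorem then reduces uniform convergence to an estimate at one fixed weight. The proof uses no truncation, covering numbers, chaining or matrix perturbation theory, and it improves the factor $d^2$ to $d$. A variant gives the rate $d^2/N$, up to logarithms, under the same assumptions.

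## 1 Introduction

A pre-trained model performs *in-context learning* (ICL) when it solves a new task from examples in its prompt, with its weights held fixed. Linear systems are a basic test of this ability in scientific computing, since a Galerkin discretization turns a linear elliptic PDE into such a system. The main theorem of Cole et al. [2024] (Theorem 1 there, stated precisely as Theorem 6) is a scaling law for a linear transformer trained on random linear systems. Their error bounds for PDEs rest on it.

Their proof splits the risk into five parts. It truncates the data using concentration inequalities for Gaussian vectors and matrices, and it treats empirical processes at both prompt lengths by covering numbers and Dudley's entropy integral. It also constructs a comparison weight depending on $n$, which it analyzes by a matrix perturbation series.

Two observations make these steps unnecessary. First, the **fixed weight** $(\mathbf I_d,\Sigma^{-1})$ is already a good enough comparison point. Second, the loss is a **polynomial of degree four** on a convex set of weights. Such a polynomial stays large on a scaled copy of the whole set placed at its maximum, and the scaling factor is an absolute constant. This lets us replace the maximum by an integral.

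### 1.1 Main contributions

- We prove the in-domain generalization bound of Cole et al. [2024] for all prompt lengths, with explicit parameter dependence and with $d/\sqrt N$ in place of $d^2/\sqrt N$; see Theorems 1 and 3. The entire proof consists of the three steps in Appendix B and Lemma 1. Its only outside inputs are Gaussian moment formulas, Fubini's theorem, and the inequalities of Jensen, Minkowski and Markov.
- As a supplement, we use the same lemma to obtain the rate $d^2/N$; see Theorem 2. This removes the structural condition under which Cole et al. [2025] obtain a $1/N$ rate.

### 1.2 Related work

**ICL of linear models.** The model and the theorem are due to Cole et al. [2024], who build on the analyses of linear regression by Zhang et al. [2023] and Ahn et al. [2023]. The bias–variance formula below and the risk of $(\mathbf I_d,\Sigma^{-1})$ appear as Lemmas 5 and 6 of Cole et al. [2024]. We rederive both from the variance of a product of two Gaussians.

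The revised version, Cole et al. [2025], retains the $N^{-1/2}$ bound. It adds a $1/N$ bound when the target lies outside the closure of the set of functions with more than one best approximation in the model class. Our comparison of proofs refers to Appendix B of the original manuscript. From the revision we use only its Theorem 1 and the accompanying discussion. Covering numbers also underlie related ICL bounds, such as those of Kim et al. [2024] and Ching et al. [2026].

**Polynomial inequalities and symmetrization.** Lemma 1 is an inequality of Nikolskii type, and its proof by a derivative bound and rescaling is classical. See Carbery and Wright [2001] for much finer results on convex bodies. Barvinok [2002] estimates maxima of polynomials by high moments, and Blekherman [2004, Theorem 5.2] uses this to bound the average maximum of a random form on the sphere. We apply that idea to the transformer loss, after the usual symmetrization [Ledoux and Talagrand, 1991].

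Theorem 2 uses the offset symmetrization of Liang et al. [2015] and Zhivotovskiy and Hanneke [2016, Lemma 5]. Yang et al. [2019] combine such offsets with integration over the parameters. We claim no novelty for these tools, and we prove the forms that we need.

## 2 Problem set-up

### 2.1 ICL of linear systems

A task is a random matrix $A\in\mathbb R^{d\times d}$. A prompt of length $n$ contains the pairs $(\mathbf y_i,\mathbf x_i)_{i=1}^n$, where $\mathbf x_i=A^{-1}\mathbf y_i$, and a query $\mathbf y$. The target is $A^{-1}\mathbf y$.

**Assumption 1.** *Almost surely, $A$ is invertible and $\|A^{-1}\|_{\rm op}\le c_A$. The vectors $\mathbf y,\mathbf y_1,\mathbf y_2,\dots$ are independent of $A$ and i.i.d. $N(0,\Sigma)$, with $\Sigma$ positive definite.*

Cole et al. [2024] also assume that $A$ is symmetric, positive definite and bounded. We do not need these properties.

### 2.2 Linear transformer architecture

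The weights are a pair $\theta=(P,Q)$ of $d\times d$ matrices, and the prediction is

$$P\Big(\frac1n\sum_{i=1}^n\mathbf x_i\mathbf y_i^T\Big)Q\mathbf y=PA^{-1}Y_nQ\mathbf y,\qquad Y_n:=\frac1n\sum_{i=1}^n\mathbf y_i\mathbf y_i^T.$$

Training takes place over the convex set

$$\Theta=\{(P,Q):\|P\|_{\rm op}\le M,\ \|Q\|_{\rm op}\le M\}\subset\mathbb R^{2d^2}.$$

Throughout, $M\ge\max(1,\|\Sigma^{-1}\|_{\rm op})$. This is the condition stated in Cole et al. [2025]. Step 6 of the original proof requires twice this radius.

### 2.3 Generalization of ICL

For $z=(A,Y_n,\mathbf y)$, let $\ell_\theta(z)=|PA^{-1}Y_nQ\mathbf y-A^{-1}\mathbf y|^2$. Given independent copies $z_1,\dots,z_N$ of $z$, the population and empirical risks are

$$\mathcal R_n(\theta)=\mathbb E\,\ell_\theta(z),\qquad \mathcal R_{n,N}(\theta)=\frac1N\sum_{i=1}^N\ell_\theta(z_i).$$

Let $\widehat\theta$ be any minimizer of $\mathcal R_{n,N}$ on $\Theta$. Its in-domain generalization error is $\mathcal R_m(\widehat\theta)$, the population risk on fresh prompts of length $m$.

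## 3 Theoretical results

### 3.1 Error bounds for in-domain generalization

**Theorem 1.** *Let Assumption 1 hold and fix $p>0$. If $n\ge d$ and $m\le n$, then with probability at least $1-N^{-p}$,*

$$\mathcal R_m(\widehat\theta)\lesssim\frac1m+\frac d{\sqrt N}\le\frac1m+\frac1{n^2}+\frac{d^2}{\sqrt N}.$$

*The implicit constant depends only on $p,M,c_A$ and $\operatorname{Tr}\Sigma$. A power of $\log N$ is suppressed in the term containing $N$.*

Appendix B gives the precise version, which holds for all $m,n\ge1$, and compares it term by term with the original. The key tool is the following inequality (Lemma 1). If $f$ is a random polynomial of degree at most four on a convex body $D\subset\mathbb R^k$, then

$$\Big(\mathbb E\max_{x\in D}|f(x)|^r\Big)^{1/r}\le C\sup_{x\in D}\big(\mathbb E|f(x)|^r\big)^{1/r}\qquad\text{for all }r\ge k,\tag{1}$$

with an absolute constant $C$. We use it twice: on the unit ball of $\mathbb R^d$ to bound $\|Y_n\|_{\rm op}$, and on $\Theta$ to bound the statistical error.

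### 3.2 A fast rate in the number of tasks

Because the loss is nonnegative, we can improve the dependence on $N$ at the price of a constant factor in the other term.

**Theorem 2.** *With the hypotheses and conventions of Theorem 1, with probability at least $1-N^{-p}$,*

$$\mathcal R_m(\widehat\theta)\lesssim\frac1m+\frac{d^2}N.$$

This bounds the risk itself and makes no claim of a $1/N$ rate for the excess risk over the best weight. The proof is in Appendix C and is not needed for Theorem 1.

## 4 Conclusion

The scaling law for in-context learning of linear systems follows from a variance computation, symmetrization and one elementary property of quartic polynomials. The resulting bound does not involve $\|A\|_{\rm op}$, which can grow as a PDE discretization is refined. Like the original, it contains a term proportional to $|1/n-1/m|$. Cole et al. [2024, Remark 1] suggest that this term can be removed when $m>n$. We do not settle that question.

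## References

K. Ahn, X. Cheng, H. Daneshmand, and S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. *Advances in Neural Information Processing Systems*, 36, 2023.

A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Foundations of Computational Mathematics*, 2, 2002. arXiv:math/0201020.

G. Blekherman. Volumes of nonnegative polynomials, sums of squares and powers of linear forms. arXiv:math/0402158, 2004.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

M. Ching, I. Popescu, N. Smith, T. Ma, W. G. Underwood, and R. J. Samworth. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014, 2026.

F. Cole, Y. Lu, W. Xu, and T. Zhang. Provable in-context learning of linear systems and linear elliptic PDEs with transformers. Manuscript, 2024. Numbering follows the anonymized manuscript; authors are listed as in the revised version.

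F. Cole, Y. Lu, W. Xu, and T. Zhang. In-context learning of linear systems: Generalization theory and applications to operator learning. arXiv:2409.12293, revised version, 2025.

J. Kim, T. Nakamaki, and T. Suzuki. Transformers are minimax optimal nonparametric in-context learners. arXiv:2408.12186, 2024.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. arXiv:1502.06134, 2015.

J. Yang, S. Sun, and D. M. Roy. Fast-rate PAC-Bayes generalization bounds via shifted Rademacher processes. arXiv:1908.07585, 2019.

R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. arXiv:2306.09927, 2023.

N. Zhivotovskiy and S. Hanneke. Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922, 2016.

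## A Notation

- $|\cdot|$ is the Euclidean norm, $\|X\|_r=(\mathbb E|X|^r)^{1/r}$, and $x_+=\max(x,0)$.
- $C$ is an absolute constant that may change between occurrences.
- $s=\|\Sigma\|_{\rm op}$ and $\tau=\operatorname{Tr}\Sigma$. Thus $s\le\tau\le ds$ and $M^2s\ge1$.
- $\theta^*=(\mathbf I_d,\Sigma^{-1})$, which lies in $\Theta$.
- $\overline V=2M^4c_A^2s\tau^2$ and $K=M^4c_A^2s^2\tau(1+d/n)^2$.
- $\epsilon_1,\dots,\epsilon_N$ are independent uniform signs, and $z_1',\dots,z_N'$ is an independent copy of the sample. $\mathbb E_\epsilon$ averages over the signs only.

## B Proofs for Subsection 3.1

**Theorem 3** (Theorem 1, precise version)**.** *Let Assumption 1 hold, let $n,N\ge1$, and let $\delta\in(0,1]$. With probability at least $1-\delta$, for every minimizer $\widehat\theta$ and every $m\ge1$,*

$$\mathcal R_m(\widehat\theta)\le\frac{(d+1)c_A^2\tau}{m}+\overline V\,\Big|\frac1n-\frac1m\Big|+CK\,\frac{d\log^{7/2}(e/\delta)}{\sqrt N}.\tag{2}$$

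Theorem 1 follows by taking $\delta=N^{-p}$. Indeed, $|1/n-1/m|\le1/m$ when $m\le n$, and $d\le\|\Sigma^{-1}\|_{\rm op}\tau\le M\tau$.

**Remark 1.** Apart from logarithms and a nonnegative $n^{-2}$ term, the bound in Theorem 6 of Cole et al. [2024] is

$$\frac{(c_A^2+d)\tau}{m}+M^4c_A^2\max(\tau,s^2)\,\tau\,\Big|\frac1n-\frac1m\Big|+\frac{d^2M^4c_A^2s^2}{\sqrt N}.$$

Their proof gives the factors $M^4$, and their statement substitutes $\max(1,\|\Sigma^{-1}\|_{\rm op})$ for $M$. For $n\ge d$, and again apart from logarithms, the three terms of (2) are at most $\max(1,c_A^2)$, $2s$ and $Cs$ times these three terms. These factors do not involve the dimension, and the implicit constant of the original theorem may depend on $\Sigma$ and on the task distribution. Hence (2) also recovers the precise version, including the case $m>n$.

*Proof of Theorem 3.* **Step 1 - bias and variance:** Consider prompts of any length $j$. Given $(A,\mathbf y)$, the prediction is the average of the $j$ i.i.d. vectors $(PA^{-1}\mathbf y_i)(\mathbf y_i^TQ\mathbf y)$, whose mean is $PA^{-1}\Sigma Q\mathbf y$. Each coordinate of such a vector is a product $\xi\eta$ of centered jointly Gaussian variables, so its variance is $\mathbb E\xi^2\,\mathbb E\eta^2+(\mathbb E\xi\eta)^2$. Summing over coordinates and averaging over the independent $A$ and $\mathbf y$ gives

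$$\mathcal R_j(\theta)=\mathbb E|PA^{-1}\Sigma Q\mathbf y-A^{-1}\mathbf y|^2+\frac{V(\theta)}j,\tag{3}$$

where

$$V(\theta)=\mathbb E|PA^{-1}\mathbf y|^2\,\operatorname{Tr}(\Sigma Q\Sigma Q^T)+\mathbb E|PA^{-1}\Sigma Q\mathbf y|^2.$$

On $\Theta$ we have $0\le V\le M^2c_A^2\tau\cdot M^2s\tau+M^4c_A^2s^2\tau\le\overline V$. At $\theta^*$, the first term of (3) vanishes and the trace equals $d$, so

$$\mathcal R_j(\theta^*)=\frac{d+1}j\,\mathbb E|A^{-1}\mathbf y|^2\le\frac{(d+1)c_A^2\tau}j.\tag{4}$$

Put $\Delta=\max_\Theta|\mathcal R_{n,N}-\mathcal R_n|$. Minimality of $\widehat\theta$ gives $\mathcal R_n(\widehat\theta)-\mathcal R_n(\theta^*)\le2\Delta$. By (3), replacing $\mathcal R_n$ by $\mathcal R_m$ changes this difference by $(1/m-1/n)(V(\widehat\theta)-V(\theta^*))$. Therefore

$$\mathcal R_m(\widehat\theta)\le\frac{(d+1)c_A^2\tau}m+\overline V\,\Big|\frac1n-\frac1m\Big|+2\Delta.\tag{5}$$

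It remains to bound $\Delta$.

**Step 2 - moments of the loss:** Since $M^2s\ge1$, every $\theta\in\Theta$ satisfies

$$0\le\ell_\theta(z)\le F(z):=M^4c_A^2\,(\|Y_n\|_{\rm op}+s)^2\,|\mathbf y|^2.$$

Let $q,r\ge1$ be integers. The formula $\mathbb E(\chi_j^2)^r=j(j+2)\cdots(j+2r-2)$ gives $\|\chi_j^2\|_r\le j+2r$. Diagonalizing $\Sigma$ and applying Minkowski's inequality, we get $\||\mathbf y|^2\|_q\le3q\tau$.

Next, $\|Y_n\|_{\rm op}$ is the maximum of the quadratic polynomial $u^TY_nu$ on the unit ball of $\mathbb R^d$. For fixed $u$, this polynomial has the law of $(u^T\Sigma u)\chi_n^2/n$. Inequality (1) with $r=2q+d$ yields

$$\big\|\|Y_n\|_{\rm op}\big\|_{2q}\le\big\|\|Y_n\|_{\rm op}\big\|_{r}\le Cs\,(1+2r/n)\le Cqs\,(1+d/n).$$

As $Y_n$ and $\mathbf y$ are independent,

$$\|F\|_q\le Cq^3K.\tag{6}$$

**Step 3 - the statistical error:** Take $q=2\lceil\log(e/\delta)\rceil$ and set $f(\theta)=\sum_i\epsilon_i\ell_\theta(z_i)$. Then

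$$N\|\Delta\|_q\le\Big\|\max_\Theta\Big|\sum_i\big(\ell_\theta(z_i)-\ell_\theta(z_i')\big)\Big|\Big\|_q\le2\,\Big\|\max_\Theta|f|\Big\|_q.\tag{7}$$

The first inequality is Jensen's. For the second, exchange $z_i$ and $z_i'$ whenever $\epsilon_i=-1$, which preserves their joint law, and use the triangle inequality.

Now fix the sample and put $S^2=\sum_iF(z_i)^2$. For each $\theta\in\Theta$ and each even $r$,

$$\mathbb E_\epsilon f(\theta)^r\le(r-1)!!\,S^r\le(\sqrt r\,S)^r.$$

To see this, expand the power and replace the signs by independent standard Gaussians. Terms containing an odd power vanish in both cases, and the others can only increase. The resulting Gaussian sum has variance at most $S^2$.

The function $f$ is a polynomial of degree at most four on $\Theta\subset\mathbb R^{2d^2}$. Applying (1) to the randomness of the signs, with the even exponent $r=2d^2+q$, gives

$$\Big(\mathbb E_\epsilon\max_\Theta|f|^q\Big)^{1/q}\le\Big(\mathbb E_\epsilon\max_\Theta|f|^r\Big)^{1/r}\le C\sqrt{2d^2+q}\;S.$$

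By Minkowski's inequality, $\|S\|_q^2=\|S^2\|_{q/2}\le N\|F\|_q^2$. Averaging over the sample and using (6) and (7), we obtain

$$\|\Delta\|_q\le C\sqrt{\frac{2d^2+q}N}\;\|F\|_q\le CK\,\frac{d\,q^{7/2}}{\sqrt N}.$$

Markov's inequality gives $\mathbb P(\Delta>e\|\Delta\|_q)\le e^{-q}\le\delta$. Together with (5), this proves (2). ∎

**Remark 2.** The coefficient $(d+1)c_A^2\tau$ in (2) cannot be lowered in general. Take $\Sigma=\mathbf I_d$ and $A=c_A^{-1}\mathbf I_d$, so that $\tau=d$. For any $\theta$, put $t=\operatorname{Tr}(PQ)/d$. Then (3) and the Cauchy–Schwarz inequality give

$$\mathcal R_m(\theta)\ge c_A^2\Big(d(1-t)^2+\frac{d(d+1)t^2}m\Big)\ge\frac{(d+1)c_A^2\tau}{m+d+1}.$$

Now take $m=n$, and let $N$ and then $m$ tend to infinity.

## C Proofs for Subsection 3.2

Theorem 2 is the case $m\le n$, $n\ge d$, $\delta=N^{-p}$ of the following statement.

**Theorem 4** (Theorem 2, precise version)**.** *In the setting of Theorem 3, with probability at least $1-\delta$, for every minimizer $\widehat\theta$ and every $m\ge1$,*

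$$\mathcal R_m(\widehat\theta)\le\frac{9(d+1)c_A^2\tau}n+\overline V\,\Big|\frac1n-\frac1m\Big|+CK\,\frac{d^2\log^4(eN/\delta)}N.$$

*Proof.* **Step 1 - a relative deviation:** Let

$$\Gamma=\max_\Theta\max\{\mathcal R_n-3\mathcal R_{n,N},\ \mathcal R_{n,N}-3\mathcal R_n,\ 0\}.$$

By minimality of $\widehat\theta$,

$$\mathcal R_n(\widehat\theta)\le3\mathcal R_{n,N}(\theta^*)+\Gamma\le9\mathcal R_n(\theta^*)+4\Gamma.$$

Take $q=\lceil\log(eN/\delta)\rceil$. In view of (3), (4) and Markov's inequality, it suffices to prove $\|\Gamma\|_q\le CKd^2q^4/N$.

**Step 2 - offset symmetrization:** Put $g(\theta)=\sum_i(2\epsilon_i-1)\ell_\theta(z_i)$. Then

$$N\|\Gamma\|_q\le2\,\Big\|\max_\Theta\Big(\sum_i\big(\ell_\theta(z_i)-3\ell_\theta(z_i')\big)\Big)_+\Big\|_q\le4\,\Big\|\max_\Theta g_+\Big\|_q.\tag{8}$$

For the first inequality, Jensen's inequality lets us replace $\mathcal R_n$ by the empirical risk of the second sample. The two differences in $\Gamma$ then have the same law. For the second inequality, the exchange used in (7) turns the $i$-th summand into $(2\epsilon_i-1)\ell_\theta(z_i)+(-2\epsilon_i-1)\ell_\theta(z_i')$. Each of the two resulting sums has the law of $g$.

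**Step 3 - integration over the weights:** Fix the sample. Put $T=2\max_iF(z_i)$, which is almost surely positive, and let $h=g/T$. For $0\le a\le1/2$,

$$\mathbb E_\epsilon e^{(2\epsilon_i-1)a}=e^{-a}\cosh(2a)\le e^{2a^2-a}\le1.$$

Hence $\mathbb E_\epsilon e^{h(\theta)}\le1$ for every $\theta\in\Theta$. Also $|h|\le2N$ on $\Theta$. Apply Lemma 1(a) at a maximizer of $h$, with $t=1/(2\kappa N)$. It shows that $h\ge\max_\Theta h-1$ on a set of relative volume at least $t^{2d^2}$. With $\mu$ the uniform probability measure on $\Theta$, it follows that

$$\mathbb E_\epsilon e^{\max_\Theta h}\le e\,t^{-2d^2}\int_\Theta\mathbb E_\epsilon e^{h}\,d\mu\le e^b,\qquad b:=1+2d^2\log(2\kappa N).$$

Thus $\mathbb P_\epsilon(\max_\Theta h>b+u)\le e^{-u}$ for $u\ge0$. Integrating this tail gives

$$\Big(\mathbb E_\epsilon\max_\Theta h_+^q\Big)^{1/q}\le b+(q!)^{1/q}\le Cd^2q.$$

Finally, $\|T\|_q\le2N^{1/q}\|F\|_q\le Cq^3K$, by (6) and $q\ge\log N$. Averaging over the sample gives $\|\max_\Theta g_+\|_q\le CKd^2q^4$, and (8) completes the proof. ∎

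## D Auxiliary lemma

Part (b) below is inequality (1).

**Lemma 1.** *There is an absolute constant $\kappa\ge1$ with the following properties. Let $D\subset\mathbb R^k$ be compact and convex with nonempty interior, let $\mu$ be its uniform probability measure, and let $f$ be a real polynomial of degree at most four.*

*(a) For $x_0\in D$ and $t\in(0,1]$, the inequality $|f-f(x_0)|\le\kappa t\max_D|f|$ holds on a set of $\mu$-measure at least $t^k$.*

*(b) If the coefficients of $f$ are random and $r\ge k$, then $\big\|\max_D|f|\big\|_r\le4\kappa\sup_{x\in D}\|f(x)\|_r$.*

*Proof.* (a) Differentiation is a linear map on the five-dimensional space of univariate polynomials $\varphi$ of degree at most four. Hence $\max_{[0,1]}|\varphi'|\le\kappa\max_{[0,1]}|\varphi|$ for some absolute $\kappa\ge1$. For $x\in D$, apply this to $\varphi(v)=f((1-v)x_0+vx)$. The segment from $x_0$ to $x$ lies in $D$, so $|\varphi(t)-\varphi(0)|\le\kappa t\max_D|f|$. The claimed inequality therefore holds on $(1-t)x_0+tD$, a subset of $D$ of measure $t^k$.

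(b) For each realization of $f$, apply (a) at a maximizer of $|f|$ with $t=1/(2\kappa)$. Then $|f|\ge\frac12\max_D|f|$ on a set of measure at least $t^k\ge t^r$, so

$$\max_D|f|^r\le(4\kappa)^r\int_D|f|^r\,d\mu.$$

Take expectations and apply Fubini's theorem. ∎
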